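\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sR}{\mathsf R}
\newcommand{\tW}{\widetilde W}
\newcommand{\tZ}{\widetilde Z}
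\newcommand{\ts}{\widetilde\sigma}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{An Algebraic Barrier for the Approximation of Fully Nonlinear Stochastic Hamilton--Jacobi--Bellman Equations with Measurable Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic Hamilton--Jacobi--Bellman (SHJB) equations whose coefficients depend on a Wiener path in a merely measurable way. Policy iteration is known to converge exponentially for semilinear super-parabolic equations. We show that control of the diffusion creates an obstruction. On a class of uniformly super-parabolic problems in dimension two, with a fixed large ellipticity ratio and rewards bounded in $C^k$ in space, every scheme made of $n$ layers of conditional expectations and arbitrary pathwise operations on the coefficients has worst-case error at least $cn^{-\mu}$. On the same class, every randomized algorithm that reads the coefficients path by path needs $\exp(c\eps^{-1/\mu})$ paths to guarantee accuracy $\eps$. For semilinear super-parabolic equations with bounded data, in contrast, $O(\eps^{-2-\rho})$ paths suffice for each $\rho>0$, and policy iteration attains the optimal worst-case rate $n^{-n/2}e^{O(n)}$. If the control multiplies the Wiener process that carries the randomness, no finite number of paths guarantees a small error. In none of these classes is the maximizer of the Hamiltonian required to be Lipschitz continuous.
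\end{abstract}

\section{Introduction}
Let $W$ and $\tW$ be independent $m$-dimensional Wiener processes on a stochastic basis $(\Omega,\cF,\mathbb F,\bP)$ with the usual conditions, and let $(\cF^W_t)$ be the augmented filtration of $W$. The horizon is $1$. A control $\alpha$ with values in a compact set $A$ drives the state
\begin{equation}\label{state}
dX_t=b^{\alpha_t}(t,X_t)\,dt+\sigma^{\alpha_t}(t,X_t)\,dW_t+\ts^{\alpha_t}(t,X_t)\,d\tW_t,\qquad X_0=0\in\bR^d,
\end{equation}
and the quantity to be computed is
\begin{equation}\label{value}
V=\sup_\alpha\bE\Big[\int_0^1f^{\alpha_t}(t,X_t)\,dt+G(X_1)\Big].
\end{equation}
The supremum runs over progressively measurable pairs $(\alpha,X)$ satisfying \eqref{state} on any such basis. The five coefficients are non-anticipating Borel functions of the path $\omega$ of $W$, and no continuity in $\omega$ is assumed. Dynamic programming leads to Peng's SHJB equation \cite{Peng}
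\begin{equation}\label{SHJB}
\begin{cases}
-dv=\sup\limits_{a\in A}\Big\{\tr\big[\tfrac12(\sigma^a\sigma^{a\top}+\ts^a\ts^{a\top})D^2_xv+D_x\psi\,\sigma^{a\top}\big]+b^a\cdot D_xv+f^a\Big\}dt-\psi\,dW_t,\\
v(1,\cdot)=G,
\end{cases}
\end{equation}
with $V=v(0,0)$. This backward stochastic partial differential equation (BSPDE) is \emph{super-parabolic} if $\ts\ts^\top\ge\gamma I$ for some $\gamma>0$. It is \emph{semilinear} if $\sigma$ and $\ts$ do not depend on $a$.

Molla and Qiu \cite{MQ} solve the semilinear super-parabolic equation by policy iteration, that is, by a sequence of linear BSPDEs. They obtain an exponential rate whose constants depend only on structural bounds, and they list the extension to fully nonlinear equations as an open direction. We ask whether any reduction to linear equations can achieve such a rate when the diffusion is controlled. On the class below, the answer is no.

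\subsection{Main Results}
Write $\mathbf c(\omega)$ for the five coefficients along the path $\omega$, viewed as deterministic functions of $(t,x,a)$ on the whole horizon. We use two measures of cost. Both treat all computation along a single path as free, so that they isolate the cost of the randomness.

\begin{defn}[Depth]\label{def:depth}
Let $\sigma=0$. A \emph{scheme of depth $0$} is a real measurable function of $\mathbf c(W)$. A \emph{scheme of depth $n+1$} is a Borel function of countably many schemes of depth $n$ and countably many variables $\bE[\xi|\cF^W_t]$, where $\xi$ is a bounded scheme of depth $n$ and $t\in[0,1]$. The functions and times involved are the same for all problems. The error of a scheme $\xi$ on a problem is $\bE|\xi-V|$.
\end{defn}

Consider a linear BSPDE $-dv=(\mathcal L_tv+g)\,dt-\psi\,dW_t$ with adapted coefficients. Its solution is $v(t,x)=\bE[u(t,x)|\cF^W_t]$, where $u$ solves $-\partial_tu=\mathcal L_tu+g$ path by path. Solving such an equation, with coefficients built from $\mathbf c$ and from earlier iterates $v$, therefore adds one to the depth. Thus $n$ steps of policy, Newton or Picard iteration have depth $n$ whenever they are well defined. The same is true of $n$ steps of a splitting method, even if each step solves a deterministic fully nonlinear equation exactly.

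\begin{defn}[Scenarios]\label{def:scen}
An \emph{algorithm with $N$ scenarios} knows $A$, $\sigma$ and $\ts$. It chooses at most $N$ continuous paths $\omega$, adaptively and possibly at random, receives $\mathbf c(\omega)$ for each, and returns a number $\widehat V$. Its error on a problem is $(\bE|\widehat V-V|^2)^{1/2}$.
\end{defn}

For $k\in\bN$, call the rewards \emph{$k$-regular} if $f$, $G$ and their $x$-derivatives up to order $k$ are bounded by $1$, and $f$ is continuous in $a$. Let $\mathfrak N_k(\eta)$ be the class of problems with $k$-regular rewards and the two-dimensional dynamics
\[
dX^i_t=\alpha^i_t\,d\tW^i_t\quad(i=1,2),\qquad A=[\eta,1]^2 .
\]
For this class, \eqref{SHJB} is super-parabolic with $\gamma=\eta^2$ and reads
\[
-dv=\sup_{a\in[\eta,1]^2}\big\{\tfrac12a_1^2v_{x_1x_1}+\tfrac12a_2^2v_{x_2x_2}+f^a\big\}dt-\psi\,dW_t .
\]

\begin{thm}\label{thm:main}
There is an absolute constant $\eta\in(0,1)$ such that, for every $k\in\bN$, the following hold with constants $c,\mu>0$ depending only on $k$.
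\begin{enumerate}[(i)]
\item Every scheme of depth $n\ge1$ has error at least $cn^{-\mu}$ on some problem in $\mathfrak N_k(\eta)$.
\item If $0<\eps\le c$, every algorithm with error at most $\eps$ on all of $\mathfrak N_k(\eta)$ uses at least $\exp(c\,\eps^{-1/\mu})$ scenarios.
\end{enumerate}
\end{thm}

The next theorem shows that the obstruction comes from the control of the diffusion. It also determines the worst-case rate of the algorithm of \cite{MQ} when no regularity of the maximizer is imposed.

\begin{thm}\label{thm:semi}
Let $\gamma\in(0,1]$, and consider the semilinear super-parabolic problems with bounded data described in Assumption \ref{ass:semi}, in any dimension.
\begin{enumerate}[(i)]
\item For $n\ge4/\gamma$, the value $V^n$ of the $n$-th policy iterate satisfies
\[
0\le V-V^n\le4\Big(\frac{16e}{\gamma n}\Big)^{n/2}.
\]
\item For $k\in\bN$ there is $c=c(k)>0$ such that every scheme of depth $n\ge4/\gamma$ has error at least $(c/(\gamma n))^{n/2}$ on some problem with $d=1$, $A=[-1,1]$, $dX_t=\alpha_t\,dt+\sqrt\gamma\,d\tW^1_t$ and $k$-regular rewards.
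\item For $\rho>0$ and $\eps\in(0,1)$, there is an algorithm with error at most $\eps$ that uses at most $e^{C/\gamma}\eps^{-2-\rho}$ scenarios, where $C$ depends only on $\rho$.
\end{enumerate}
\end{thm}

Finally, control of $\sigma$ rules out every uniform bound.

\begin{thm}\label{thm:sigma}
Consider the super-parabolic problems with $d=1$, $m=2$, $A=\{-1,1\}$, $dX_t=\alpha_t\,dW^1_t+d\tW^1_t$, $f=0$ and $G(x)=\cos(x-\Xi)$, where $\Xi$ is a bounded Borel function of $W$. For no $N\in\bN$ is there an algorithm with $N$ scenarios whose error is at most $1/20$ on all of them.
\end{thm}

\subsection{Literature, contributions, and organization of the paper}
For the well-posedness of fully nonlinear SHJB equations we refer to Qiu \cite{Qiu}. Kerimkulov, \v Si\v ska and Szpruch \cite{KSS} proved exponential convergence of policy iteration for Markovian drift control by means of backward stochastic differential equations (BSDEs). The paper \cite{MQ} carries this over to random coefficients, assuming a Lipschitz maximizer. For controlled volatility, Possama\"i and Tangpi \cite{PT} obtain an exponential rate for a modified non-Markovian iteration under Lipschitz and smallness conditions. In the Markovian case, Gomes et al.\ \cite{GGKTZ} prove local quadratic convergence of Newton's method for smooth fully nonlinear equations, and Miao \cite{Miao} proves global convergence of Howard's iteration for a class that includes uniformly elliptic problems in one dimension. These works analyse particular iterations. Theorem \ref{thm:main} concerns all schemes and algorithms in the sense of Definitions \ref{def:depth} and \ref{def:scen}.

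Depth is the rank of an adapted functional, introduced by Hoover and Keisler \cite{HK}, who also showed that no finite rank determines the adapted distribution of a process. Chen and Goldberg \cite{CG} trade depth against accuracy in optimal stopping. The growth of scenario trees in multistage optimization is discussed in \cite{SN,SHK}, and the link between sequential decisions and interactive proofs goes back to Papadimitriou's games against nature \cite{Pap}.

The difficulty specific to Theorem \ref{thm:main} is that the dimension, the horizon and the ellipticity are fixed while $n\to\infty$. The state must carry information through many rounds, although non-degenerate noise keeps erasing it. Theorem \ref{thm:semi}(i) shows that under drift control this costs a superexponential factor. We prove that under diffusion control it need only cost a power of $n$. The digits of $X^1$ at geometrically decreasing scales serve as a stack, and $X^2$ carries results from small scales back to large ones. Each operation may fail with a small fixed probability, and a majority vote at every scale keeps the failures from accumulating. Each level of recursion doubles the depth needed to tell two problems apart, but shrinks the smallest scale only by a constant factor. To our knowledge, this is the first such lower bound for a uniformly parabolic control problem in fixed dimension.

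Several ingredients are borrowed: secret sharing \cite{Shamir}, the reduction of one claim to another by a random evaluation \cite{LFKN}, hierarchical majority voting \cite{vN,Gacs}, the use of digits as a stack \cite{Moore}, and Strahler numbers \cite{ELS}. Theorem \ref{thm:semi}(i) refines the energy argument of \cite{KSS,MQ}; the square-root factorial rate is known for Picard iteration \cite{HKN}. Theorem \ref{thm:semi}(iii) adapts the multilevel Picard method \cite{HJK,BJK}.

Section \ref{sec:prelim} develops the indistinguishability tools. Section \ref{sec:full} proves Theorems \ref{thm:main} and \ref{thm:sigma}, Section \ref{sec:semi} proves Theorem \ref{thm:semi}, and Section \ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
A \emph{tree over $[s,t]$} is a finite deterministic rooted tree drawn in time, with its root at time $s$, its branch points at times in $[s,t)$, and its leaves at time $t$. Its edges carry independent Wiener increments, so each leaf carries a Wiener path. The \emph{Strahler number} $\str(\cT)$ is the largest $h$ such that some $2^h$ leaves span a complete binary tree of height $h$, vertices with a single child being ignored. A tree with fewer than $2^D$ leaves has $\str(\cT)<D$. Passing to a subtree or to a time subinterval does not increase the Strahler number.

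To \emph{resample} a path after time $t$ means to keep it on $[0,t]$ and to continue it with fresh Wiener increments. In our depth lower bounds $\mathbf c$ takes finitely many values, so the choice of a $\sigma$-algebra on the space of coefficients plays no role in them.

\subsection{Assumptions and Auxiliary Results}
The following assumption is used only in Theorem \ref{thm:semi}.

\begin{ass}\label{ass:semi}
The coefficients $\sigma$ and $\ts$ do not depend on $a$, and they are bounded and uniformly Lipschitz in $x$. Moreover $\ts\ts^\top\ge\gamma I$, the functions $b$ and $f$ are continuous in $a$, and $|b|,|f|,|G|\le1$.
\end{ass}

\begin{lem}\label{lem:depth}
Let $\mathbf c_0,\mathbf c_1$ be the coefficients of two problems with $\sigma=0$ and values $V_0,V_1$. Suppose that, on each tree over $[0,1]$ with Strahler number at most $n$, the joint law of $\mathbf c_\theta$ at the leaves is the same for $\theta=0$ and $\theta=1$. Then every scheme of depth $n$ has the same law in both problems. In particular, its error is at least $|V_0-V_1|/2$ on one of them.
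\end{lem}

\begin{proof}
Start from $W$, which has generation $0$, and create finitely many paths. Each is obtained by resampling an existing path after a deterministic time, and its generation is that of its parent plus one. A \emph{statistic of order $r$} is a bounded measurable function of the coefficients along such a family, all generations being at most $r$.

The family is a tree. Label each edge by the generation of the path for which its increments were sampled. Labels do not decrease away from the root, and at a branch point they increase strictly on all but at most one of the outgoing edges. A complete binary subtree of height $h$ therefore contains a label at least $h$. Hence the Strahler number is at most $r$, and statistics of order $n$ have the same law in both problems.

It remains to show that a scheme of depth $r$ is the limit in probability, in both problems, of one sequence of statistics of order $r$. For $r=0$, truncate. Suppose that $|\xi|\le C$ and that $\xi$ is approximated by statistics $\xi'$ of order $r$. We may take $|\xi'|\le C$, so that the convergence holds in $L^2$. Resample $W$ after time $t$ independently $M$ times, build a copy of $\xi'$ on each new path, and average. The result has order $r+1$, and its $L^2$ distance from $\bE[\xi|\cF^W_t]$ is at most $\|\xi-\xi'\|_{L^2}+CM^{-1/2}$.

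Finally, under the average of two laws on $\bR^{\bN}$, a Borel function is a limit in probability of bounded continuous functions of finitely many coordinates. Such a function of statistics of order $r+1$ is again a statistic of order $r+1$. This completes the induction.
\end{proof}

Now declare finitely many time intervals \emph{public}. A \emph{channel} on $[s,t]$ is a measurable map that takes an input from a finite set, together with the increments of $W$ on $[s,t]$, to an output in a finite set. It is \emph{$D$-hiding} if, on every tree over $[s,t]$ with Strahler number less than $D$, the conditional joint law of the outputs at the leaves, given all increments of the tree in public intervals, does not depend on the common input.

\begin{lem}\label{lem:hide}
\begin{enumerate}[(i)]
\item If the output of a $D_1$-hiding channel on $[s,u]$ is fed into a $D_2$-hiding channel on $[u,t]$, the result is $(D_1+D_2)$-hiding.
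\item Feed the same input into several $D$-hiding channels on non-overlapping subintervals of $[s,t]$. Any finitely valued function of their outputs and of the public increments is a $D$-hiding channel on $[s,t]$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition throughout on the public increments. The remaining increments on disjoint parts of the tree are still independent.

(i) Let $\str(\cT)<D_1+D_2$. Each point $y$ of $\cT$ at time $u$ is the root of a tree $\cT_y$ over $[u,t]$. Call $y$ heavy if $\str(\cT_y)\ge D_2$. Given the increments before $u$, the outputs on different $\cT_y$ are independent, and their joint law depends on the intermediate outputs only at the heavy points. If there are heavy points, they span a tree with Strahler number less than $D_1$, since otherwise $\str(\cT)\ge D_1+D_2$. So the law of the intermediate outputs at these points does not depend on the input.

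(ii) Over each subinterval, a tree with Strahler number less than $D$ splits into trees with the same property. The outputs on all these pieces are independent, and none of their laws depends on the input.
\end{proof}

\section{Lower Bounds for Fully Nonlinear Equations}\label{sec:full}
We construct two problems, indexed by a secret $\theta\in\{0,1\}$. The controller is paid for defending the claim that $\theta=0$. It succeeds with high probability when the claim is true, and it cannot do so when the claim is false. Yet the coefficients hide $\theta$ from all trees of small Strahler number.

\subsection{Elementary Steps}
Fix the absolute constants
\[
p=\tfrac1{24},\qquad\delta=\tfrac1{2400},\qquad q=211,\qquad Q=3q,\qquad\tau=16Q^6\delta^{-8}.
\]
The number $q$ is prime. Choose an integer $K$, and then $\eta\in(0,1)$, such that
\begin{equation}\label{constants}
256\cdot30\,\tau K^{-2}\le\delta,\qquad 6\tau\eta^2e^{30\tau}\le\delta^3/8,\qquad256\cdot6\,\tau\eta^2K^8\le\delta .
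\end{equation}
None of these constants depends on the integer $J\ge0$ that indexes the construction. Put $r_\ell=K^{-\ell}$ and $r_*=r_{3J+5}$. Fix a smooth $\chi:\bR\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

For $1\le\ell\le3J+5$, we call $X^1/r_\ell$ \emph{cell $\ell$}, and we call $X^2/r_\ell$ the \emph{accumulator of level $\ell$}. Both are \emph{registers} of level $\ell$. The \emph{content} of a register is the nearest integer, with ties rounded down. A register is \emph{clean} if it is within $\delta$ of its content.

A \emph{step} of level $\ell$ is a deterministic time interval of length $\tau r_\ell^2$. There are four kinds of steps, and the first three come with a \emph{prescribed control} $\bar a(t,x)\in[\eta,1]^2$.
\begin{itemize}
\item \emph{Write $y\leftarrow\Phi(y_1,\dots,y_\nu)$.} Here $y$ is a register of the level of the step, the operands $y_i$ are registers, and $0\le\nu\le4$. The map $\Phi:\bZ^\nu\to\{0,\dots,Q-1\}$ is known at the start of the step. The coordinate that carries $y$ is prescribed the volatility
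\[
\eta+(1-\eta)\sin^2\frac{\pi(y-\phi)}{Q},\qquad\text{where}\quad\phi=\sum_{z\in\bZ^\nu}\Phi(z)\prod_{i=1}^\nu\chi(y_i-z_i).
\]
The other coordinate is prescribed the volatility $\eta$.
\item \emph{Round $y$.} The prescription is the same, with $\sin^2(\pi y)$ in place of the squared sine above.
\item \emph{Hold.} Here $\bar a=(\eta,\eta)$.
\item \emph{Free.} Nothing is prescribed.
\end{itemize}
Each prescription is smooth in $x$, with derivatives of order $i$ bounded by $C_ir_*^{-i}$. The \emph{deviation} of a control is
\[
\Delta=\int|\alpha_t-\bar a(t,X_t)|^2\,dt,
\]
where the integral runs over all steps that are not free. A control is \emph{obedient} if $\Delta\le\eta^2r_*^2$ almost surely.

\begin{lem}\label{lem:step}
For an obedient control, the following hold conditionally on the past at the start of a step.
\begin{enumerate}[(i)]
\item In a write step, let $z$ be the vector of initial contents of the operands. Consider the event that each $y_i$ stays within $\frac14$ of $z_i$, and yet $y$ fails to end clean with content congruent to $\Phi(z)$ modulo $Q$. It has probability at most $\delta$.
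\item In a rounding step, outside an event of probability at most $3\delta$, the register ends clean, and it keeps its content if it started clean.
\end{enumerate}
\end{lem}

\begin{proof}
Put $(s,P)=(\Phi(z),Q)$ in case (i) and $(s,P)=(0,1)$ in case (ii). Set $\Gamma=s+P\bZ$ and $g(y)=\sin^2(\pi(y-s)/P)$. After Brownian scaling, the step is $[0,\tau]$ and $dy=\alpha\,dB$, where $\alpha$ is the relevant component of the control. Let $d\hat y=g(\hat y)\,dB$ with $\hat y_0=y_0$.

The function $g$ is Lipschitz and vanishes on $\Gamma$. Hence $\hat y$ is a martingale that stays between two neighbouring points of $\Gamma$. On that interval $\dist(\cdot,\Gamma)$ is concave, so $\bE\dist(\hat y_t,\Gamma)$ is non-increasing in $t$. Since $g\ge(2\dist(\cdot,\Gamma)/P)^2$, Jensen's inequality gives
\[
\tau\Big(\frac2P\,\bE\dist(\hat y_\tau,\Gamma)\Big)^4\le\bE\int_0^\tau g(\hat y_t)^2dt\le P^2 .
\]
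Thus $\bE\dist(\hat y_\tau,\Gamma)\le\delta^2/4$, and $\dist(\hat y_\tau,\Gamma)\le\delta/2$ with probability at least $1-\delta/2$.

Let $\zeta$ be the first time at which some operand is farther than $\frac14$ from its initial content, with $\zeta=\infty$ in case (ii). Before $\zeta$ the prescribed volatility differs from $g(y)$ by at most $\eta$. The rescaled deviation is at most $\eta^2$, and $|g'|\le\pi$. Therefore $m(t)=\bE|y_{t\wedge\zeta}-\hat y_{t\wedge\zeta}|^2$ satisfies
\[
m(t)\le3\eta^2+3\eta^2\tau+3\pi^2\int_0^tm(u)\,du .
\]
Gronwall's inequality and \eqref{constants} give $m(\tau)\le\delta^3/8$. So the event $\{\zeta\ge\tau,\ |y_\tau-\hat y_\tau|>\delta/2\}$ has probability at most $\delta/2$. This proves (i), and it shows that a rounding step ends clean with probability at least $1-\delta$.

In case (ii), suppose $|y_0-z|\le\delta$ with $z\in\bZ$. Then $\hat y-z$ has constant sign, so $\bE|\hat y_\tau-z|\le\delta$ and $\bP(|\hat y_\tau-z|\ge\frac12)\le2\delta$. This proves (ii).
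\end{proof}

\subsection{A Fault-Tolerant Recursion}
A \emph{coin} drawn in a step is a random element of a given finite set that is $\cF^W$-measurable at the end of the step. A \emph{standard} coin is a uniformly distributed function of the increment of $W^1$ over the step. A coin is \emph{almost fair} if its conditional law, given the past at the start of the step, is at most twice the uniform law.

Algorithm \ref{alg} defines a deterministic schedule of steps. It also defines a map from an input secret $\sS\in\bZ_q$ to an output secret $\sS'\in\bZ_q$. This map uses only the coins and does not depend on the control. The prescribed controls use only the public coins.

\begin{algorithm}[ht]
\caption{The procedure $\cP_j(\ell)$ with input secret $\sS$}\label{alg}
\begin{enumerate}[\bf P{a}rt 1.]
\item If $j=0$, hold for one step of level $\ell+4$ and draw a private coin $\sC\in\bZ_q$.

If $j\ge1$, perform the following \emph{pass} for $i=1,2,3$ in turn. Write into cell $\ell+i$ the residue modulo $q$ of cell $\ell$. Run $\cP_{j-1}(\ell+i)$ with input $\sS$. Run it again, with the first output as input, and call the second output $\sS_i$. Round cell $\ell+i$.
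\item Take a free step of level $\ell+4$. Then round cell $\ell+4$.
\item Hold for one step of level $\ell+4$ and draw a public coin: $\sR\in\bZ_q\setminus\{0\}$ if $j=0$, and $\sR\in\bZ_q^3$ if $j\ge1$.
\item With $z_i$ standing for cell $\ell+i$, write into the accumulator of level $\ell$ the residue modulo $q$ of
\[
z_0+\sR z_4\quad(j=0),\qquad\sum_{i=1}^3\sR_i\hat z_i\quad(j\ge1),\qquad\text{where }\hat z_i=z_i+z_4\mathbf 1_{\{z_4\equiv i\ (\mathrm{mod}\ 3)\}} .
\]
\item Write into cell $\ell$ the residue modulo $q$ of the accumulator of level $\ell$.
\end{enumerate}
\textbf{Output secret:} $\sS'=\sS+\sR\sC$ if $j=0$, and $\sS'=\sum_{i=1}^3\sR_i\sS_i$ if $j\ge1$.
\end{algorithm}

In a run of $\cP_j(\ell)$, let $u_0$ be the starting time, let $u_1,u_2,u_3$ be the ends of the passes, and let $u_4$ be the end of Part 2. Let $z_i$ be the content of cell $\ell+i$ at time $u_i$. If $j=0$, only the indices $0$ and $4$ occur.

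By induction on $j$, a run lasts at most $3\tau r_\ell^2$. Indeed, pass $i$ then lasts at most $8\tau r_{\ell+i}^2$. Parts 1--3 therefore last at most $30\tau r_{\ell+1}^2\le\tau r_\ell^2$, and Parts 4 and 5 last $2\tau r_\ell^2$. The same count gives
\begin{equation}\label{durations}
u_4-u_i\le30\tau r_{\ell+i+1}^2\qquad(0\le i\le3).
\end{equation}

The \emph{honest control} follows every prescription. In the free step of Part 2 it uses the feedback that writes a number $s\in\{0,\dots,Q-1\}$ into cell $\ell+4$, chosen as follows.
\begin{itemize}
\item If $j=0$, then $s$ is the residue of $\sC$ modulo $q$.
\item If $j\ge1$ and exactly one $i\in\{1,2,3\}$ has $z_i\not\equiv\sS_i\pmod q$, then $s\equiv i\pmod3$ and $s\equiv\sS_i-z_i\pmod q$.
\item Otherwise $s=0$.
\end{itemize}
The number $s$ is known at the start of the step, and all feedbacks are Lipschitz. Hence the honest control is well defined and has $\Delta=0$. Lemma \ref{lem:step}(i) applies to its free steps too. From now on, congruences are modulo $q$ unless stated otherwise.

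\begin{prop}\label{prop:verify}
Let all coins be almost fair. Consider a run of $\cP_j(\ell)$ at whose start cell $\ell$ is clean, and assume one of the following:
\begin{enumerate}[(a)]
\item $z_0\equiv\sS$ and the control is honest;
\item $z_0\not\equiv\sS$ and the control is obedient.
\end{enumerate}
Then, with conditional probability at least $1-p$ given $\cF_{u_0}$, cell $\ell$ is clean at the end of the run, and its content $z'$ satisfies $z'\equiv\sS'$ in case (a) and $z'\not\equiv\sS'$ in case (b).
\end{prop}

\begin{proof}
We argue by induction on $j$, and all probabilities are conditional on $\cF_{u_0}$. We first discard four kinds of events.

\emph{(E1) Small scales disturb a larger one.} For some $i\le3$, the coordinate $X^1$ moves by more than $r_{\ell+i}/16$ from $X^1_{u_i}$ during $[u_i,u_4]$. Under any control, $X^1$ is a martingale with volatility at most $1$. By Doob's inequality, \eqref{durations} and \eqref{constants}, this has probability at most $4\delta$. This bound holds whatever goes wrong inside the subprocedures.

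\emph{(E2) A resting coordinate moves.} Either $X^1$ during Parts 3 and 4, or $X^2$ during Part 5, moves by more than $r_{\ell+4}/16$ from its starting value. In both cases the prescribed volatility is $\eta$. The quadratic variation is thus at most $4\eta^2\tau r_\ell^2+2\eta^2r_*^2\le6\tau\eta^2r_\ell^2$. By \eqref{constants}, the probability is at most $2\delta$.

\emph{(E3) A step fails.} An exceptional event of Lemma \ref{lem:step} occurs in a step of this run that belongs to no subprocedure. There are at most four rounding steps and six write steps, counting the free step in case (a). The probability is at most $18\delta$.

\emph{(E4) Two passes fail.} For $j\ge1$, let $E_i$ be the event that the write step of pass $i$ leaves cell $\ell+i$ clean with content congruent to $z_0$, but the conclusion of the proposition then fails for one of the two following runs. We have $E_i\in\cF_{u_i}$, and the induction hypothesis gives $\bP(E_i|\cF_{u_{i-1}})\le2p$. So at least two of the $E_i$ occur with probability at most $12p^2$.

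Suppose that none of (E1)--(E4) occurs. Cell $\ell$ stays within $\delta+\frac1{16}$ of $z_0$ until $u_4$. If $j\ge1$, the three copies are therefore correct, and at least two indices $i\in\{1,2,3\}$ satisfy
\begin{equation}\label{majority}
z_i\equiv\sS_i\ \text{ in case (a)},\qquad z_i\not\equiv\sS_i\ \text{ in case (b)}.
\end{equation}
Because of the rounding steps, each cell $\ell+i$ is clean at time $u_i$, even after a failed pass. It stays within $\delta+\frac18<\frac14$ of $z_i$ until the end of Part 4. Hence Part 4 writes the intended residue. The accumulator then stays within $\frac14$ of its content during Part 5. So cell $\ell$ ends clean, with
\[
z'-\sS'\equiv(z_0-\sS)+\sR(z_4-\sC)\quad(j=0),\qquad z'-\sS'\equiv\sum_{i=1}^3\sR_i(\hat z_i-\sS_i)\quad(j\ge1).
\]

In case (a) we have $z_4\equiv s\pmod Q$. By \eqref{majority} and the choice of $s$, every bracket on the right vanishes modulo $q$.

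In case (b), all brackets are $\cF_{u_4}$-measurable, and $\sR$ is drawn after $u_4$. If $j=0$, at most one value of $\sR$ makes the expression vanish. If $j\ge1$, then $\hat z$ differs from $(z_1,z_2,z_3)$ in at most one entry. By \eqref{majority}, some bracket is nonzero, so the expression vanishes for a fraction $1/q$ of the values of $\sR$. As $\sR$ is almost fair, we discard a further event of probability at most $2/(q-1)$.

The total probability discarded is at most
\[
24\delta+12p^2+\frac2{q-1}=\frac1{100}+\frac1{48}+\frac1{105}<p .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:hide}
Let the coins be standard, and let the public intervals be the steps in which public coins are drawn. Then the channel $\sS\mapsto\sS'$ of $\cP_j(\ell)$ is $2^j$-hiding.
\end{prop}

\begin{proof}
A tree with Strahler number $0$ is a single path. For each $\sR\ne0$, the variable $\sS+\sR\sC$ is uniform on $\bZ_q$. This settles $j=0$. For $j\ge1$, each channel $\sS\mapsto\sS_i$ is $(2^{j-1}+2^{j-1})$-hiding by induction and Lemma \ref{lem:hide}(i). Lemma \ref{lem:hide}(ii) concludes the proof.
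\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: the two problems.} Consider the write step that puts $0$ into cell $1$, followed by $\cP_J(1)$ with input secret $\theta\in\{0,1\}$. These use levels up to $3J+5$ and last at most $4\tau K^{-2}<1$. Schedule them to end at time $1$, and treat the time before them as one free step. Let $\sS^{\rm out}$ be the output secret. Define
\[
f^a(t,x)=-\kappa|a-\bar a(t,x)|^2,\qquad G(x)=\eps_J\sum_{z\equiv\sS^{\rm out}}\chi(x_1/r_1-z),
\]
with $f=0$ in free steps. Here $\kappa=c_kr_*^k$ and $\eps_J=\kappa\eta^2r_*^2$. If $c_k>0$ is small enough, depending only on $k$, both problems belong to $\mathfrak N_k(\eta)$. We have
\[
\eps_J=c_02^{-\mu J},\qquad\mu=3(k+2)\log_2K,\qquad c_0=c_0(k)>0 .
\]
The coefficients are a function of the public coins and of $\sS^{\rm out}$, and this function does not depend on $\theta$.

We claim that, for any almost fair coins, the values satisfy
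\begin{equation}\label{gap}
V_0\ge0.95\,\eps_J,\qquad V_1\le0.05\,\eps_J .
\end{equation}
For $\theta=0$, the honest control pays no penalty. By Lemma \ref{lem:step} and Proposition \ref{prop:verify}(a), it earns $\eps_J$ with probability at least $1-p-\delta>0.95$.

For $\theta=1$, take any control. Its total reward is $G(X_1)-\kappa\Delta\le\eps_J$. This is positive only if $\Delta<\eta^2r_*^2$ and $G(X_1)>0$. Modify the control so that it follows all prescriptions from the first time its accumulated deviation reaches $\eta^2r_*^2$. The modified control is obedient, and it agrees with the original one on $\{\Delta<\eta^2r_*^2\}$. By Lemma \ref{lem:step} and Proposition \ref{prop:verify}(b), it has $G(X_1)>0$ with probability at most $p+\delta$. This proves \eqref{gap}.

\emph{Step 2: depth.} Use standard coins and choose $J$ with $n<2^J\le2n$. By Proposition \ref{prop:hide}, the hypothesis of Lemma \ref{lem:depth} holds. Hence a scheme of depth $n$ has error at least $0.45\,\eps_J\ge0.45\,c_0(2n)^{-\mu}$ on one of the two problems. This is (i).

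\emph{Step 3: scenarios.} An algorithm chooses its own paths, so it could read off standard coins. To prevent this we randomize the problem.

Let $I_1,\dots,I_L$ be the steps of the schedule. For each step, divide $\bR$ into $M\ge2$ intervals that are equally likely for the increment of $W^1$. A path $\omega$ then determines a leaf of the $M$-ary tree of height $L$. Attach to the edges of height $l$ independent auxiliary Wiener increments over $I_l$, and call the whole collection $\mathbf B$. Each leaf now carries an auxiliary path. For fixed $\mathbf B$, define the coins of $\omega$ to be the standard coins of the auxiliary path at its leaf. These coins are non-anticipating, so Step 1 yields problems $\Pi_\theta^{\mathbf B}\in\mathfrak N_k(\eta)$.

For fixed $\mathbf B$, the conditional law of a coin is the empirical law of the $M$ values attached to the current vertex. These values are independent and uniform on a set with at most $q^3$ elements. There are at most $M^L$ inner vertices. By Hoeffding's inequality, all coins are almost fair except on a set of $\mathbf B$ of probability at most $q^3M^Le^{-2M/q^6}$. Fix $M$ so that this is less than $0.01$.

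Suppose that an algorithm has error at most $\eps_J/8$ on $\mathfrak N_k(\eta)$, and run it on $\Pi^{\mathbf B}_\theta$ with $\mathbf B$ random. By \eqref{gap} and Chebyshev's inequality,
\begin{equation}\label{test}
\bP(\widehat V>\eps_J/2)\ge0.9\quad(\theta=0),\qquad\bP(\widehat V>\eps_J/2)\le0.1\quad(\theta=1).
\end{equation}
Suppose also that it uses fewer than $2^{2^J}$ scenarios, and fix its internal randomness. There are finitely many possible sequences of answers, and each of them determines the queries. The probability of such a sequence is thus the probability that a fixed list of fewer than $2^{2^J}$ leaves returns prescribed coefficients. The auxiliary paths at these leaves form a tree with Strahler number less than $2^J$. By Proposition \ref{prop:hide}, that probability does not depend on $\theta$. This contradicts \eqref{test}.

For $\eps\le c_0/8$, take the largest $J$ with $\eps\le\eps_J/8$. Then $2^{J+1}>(c_0/(8\eps))^{1/\mu}$, and (ii) follows. \qed

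\begin{rmk}
The reward $f$ can be made continuous in time. Multiply it by a continuous function of $t$ with values in $[0,1]$ that vanishes at the ends of the steps and equals $1$ off a set of measure $\eta^2r_*^2/4$. At most $\eta^2r_*^2/2$ of the deviation then escapes the penalty, and the proof goes through with $\eps_J$ halved.
\end{rmk}

\begin{rmk}
One dimension behaves differently. For $d=1$, $A=[\eta,1]$ and periodic regular rewards, put $\Psi(z)=\max_a\{\frac12(a^2-1)z+f^a\}$ and iterate
\[
-dv^n=\big(\tfrac12v^n_{xx}+\Psi(v^{n-1}_{xx})\big)dt-\psi^ndW_t,\qquad v^n(1)=G .
\]
If $-dw=(\frac12w_{xx}+g)dt-\psi\,dW_t$ and $w(1)=0$, then It\^o's formula for $\int|w_x|^2dx$ gives $\|w_{xx}\|\le2\|g\|$ in $L^2(d\bP\,dt\,dx)$. The iteration is therefore a contraction with ratio $1-\eta^2$, and it reaches the Sobolev solution at an exponential rate.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:sigma}}
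Divide $[0,1]$ into $J$ equal intervals, and let $e^i_j\in\{-1,1\}$ be the sign of the increment of $W^i$ on the $j$-th one. A path determines a leaf of the $4$-ary tree of height $J$. Attach independent fair signs to the inner vertices, and independent uniform variables on $[0,1/100]$ to the leaves. Along a path, let $\vartheta_j$ be the sign at the vertex reached before interval $j$, and let $\zeta$ be the variable at the leaf. Model $i\in\{1,2\}$ is the random problem with
\[
\Xi=J^{-1/2}\sum_{j=1}^J\vartheta_je^i_j+\zeta .
\]

Fix the labels. Dropping $\zeta$ changes every reward by at most $1/100$. In model $2$, the pair $(X/\sqrt2,W^2)$ is a Wiener process under every control. Conditioning on one interval at a time gives
\[
\bE\cos(X_1-\Xi+\zeta)=e^{-1}\cos^J(J^{-1/2})\longrightarrow e^{-3/2}<0.224 .
\]
In model $1$, take $\alpha=\vartheta_j$ on interval $j$. Then $X_1-\Xi+\zeta-\tW^1_1$ is a sum of $J$ independent copies of $J^{-1/2}(Z-\operatorname{sign}Z)$, with $Z$ standard normal. By the central limit theorem,
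\[
\bE\cos(X_1-\Xi+\zeta)\longrightarrow\exp\big(\sqrt{2/\pi}-\tfrac32\big)>0.495 .
\]
So for large $J$ and all labels, $V>0.48$ in model $1$ and $V<0.24$ in model $2$. By Chebyshev's inequality, an algorithm with error at most $1/20$ identifies each model with probability at least $0.8$.

Now run an algorithm with $N$ scenarios on both models, using the same internal randomness and sampling labels when they are first needed. Suppose the answers have agreed so far, and a new leaf is queried. Couple the signs at the unvisited vertices on its path so that the terms $\vartheta_je^1_j$ in model $1$ and $\vartheta_je^2_j$ in model $2$ agree there. Each query then creates at most one edge on which the terms may differ, namely the edge by which it leaves the visited subtree. Hence the two sums differ by at most $2NJ^{-1/2}$. The new variables $\zeta$ can be coupled so that the answers agree, except with probability $200NJ^{-1/2}$. The outputs therefore agree with probability at least $1-200N^2J^{-1/2}$. For large $J$ this is a contradiction. \qed

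\section{Convergence Analysis for Semilinear Equations}\label{sec:semi}
\subsection{BSDE Representation and Proof of Theorem \ref{thm:semi}(i)}
Let Assumption \ref{ass:semi} hold, and let $X$ solve \eqref{state} with $b=0$. Put $\ts^+=\ts^\top(\ts\ts^\top)^{-1}$ and
\[
F^a_t(z)=(\ts^+b^a)(t,X_t)\cdot z+f^a(t,X_t),\qquad F_t(z)=\max_{a\in A}F^a_t(z).
\]
These functions are Lipschitz in $z$ with constant $L=\gamma^{-1/2}$. By the standard theory of Lipschitz BSDEs \cite{EPQ}, the equation
\begin{equation}\label{BSDE}
Y_t=G(X_1)+\int_t^1F_s(\tZ_s)\,ds-\int_t^1Z_s\,dW_s-\int_t^1\tZ_s\,d\tW_s
\end{equation}
has a unique square-integrable solution. Girsanov's theorem and the comparison theorem give $V=Y_0$.

Policy iteration starts from a constant $a^0\in A$. The triple $(Y^n,Z^n,\tZ^n)$ solves \eqref{BSDE} with driver $F^{a^n}$, and $a^{n+1}_t$ is any predictable maximizer of $a\mapsto F^a_t(\tZ^n_t)$. We set $V^n=Y^n_0$, and $V^n\le V$ by comparison. This is the algorithm of \cite{MQ} read along $X$, through $Y^n=v^n(\cdot,X)$ and $\tZ^n=(\ts^\top D_xv^n)(\cdot,X)$.

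Write $\|g\|_\lambda^2=\bE\int_0^1e^{\lambda t}|g_t|^2dt$, and let $\lambda\ge4L^2$. For a BSDE with terminal value $\xi$ and driver process $g$, It\^o's formula and the inequality $2yg\le\lambda y^2+g^2/\lambda$ yield
\begin{equation}\label{energy}
|Y_0|^2+\|\tZ\|_\lambda^2\le e^\lambda\bE|\xi|^2+\lambda^{-1}\|g\|_\lambda^2 .
\end{equation}
Our drivers are bounded by $1+L|z|$. Hence
\begin{equation}\label{apriori}
|Y_0|^2+\|\tZ\|_\lambda^2\le3e^\lambda,
\end{equation}
and the same bound holds for every iterate. Since $F^{a^n}(\tZ^{n-1})=F(\tZ^{n-1})$, we have
\[
|F(\tZ)-F^{a^n}(\tZ^n)|\le2L|\tZ-\tZ^{n-1}|+L|\tZ-\tZ^n| .
\]
Let $e_n^2=|V-V^n|^2+\|\tZ-\tZ^n\|_\lambda^2$. Applying \eqref{energy} to the difference of the two BSDEs gives $e_n\le L\lambda^{-1/2}(2e_{n-1}+e_n)$, and so $e_n\le4L\lambda^{-1/2}e_{n-1}$. By \eqref{apriori}, $e_0\le4e^{\lambda/2}$. The choice $\lambda=n$ proves (i). \qed

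\subsection{Proof of Theorem \ref{thm:semi}(ii)}
Let $N=n+1$. Measure time in units of $1/(3N)$ and space in units of $\sqrt{\gamma/(3N)}$. The horizon becomes $3N$, and the state becomes $dy=\beta\alpha\,dt+dB$ with $\beta=(3\gamma N)^{-1/2}\le1$. All functions below are $2\pi$-periodic in $y$. We write $P_t=e^{t\partial_y^2/2}$ and $\widehat w=\int_0^{2\pi}w(y)e^{-\mathrm iy}dy$.

For $0\le j<N$, stage $j$ consists of the three unit intervals in $[3j,3j+3]$. Standard coins $\sC_j,\sC_j'\in\{0,1\}$ are drawn in the first and the third interval. Put $\sS_0=\theta\in\{0,1\}$ and
\[
\sS_{j+1}=\sC_j\ \text{ if }\sS_j=1,\qquad\sS_{j+1}=\sC_j'\ \text{ if }\sS_j=0 .
\]
No interval is public. Each stage is $1$-hiding, so $\theta\mapsto\sS_N$ is $N$-hiding. We take $G=(2\sS_N-1)\cos y$, and $f$ will be deterministic and independent of $\theta$. Lemma \ref{lem:depth} then applies.

We construct $f$ backwards in time, in such a way that
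\[
v(3j,\cdot)=\bar v_j+(2\sS_j-1)w_j
\]
with deterministic $\bar v_j$ and $w_j$. We start from $\bar v_N=0$ and $w_N=\cos y$. In the outer intervals of stage $j$, set $f^a=-\beta\Lambda|a|$. In the middle interval, set
\[
f^a(t,y)=-\beta a\,\partial_yP_{3j+3-t}\bar v_{j+1}(y)-\beta\Lambda m_j(y)|a| .
\]
The constant $\Lambda$ and the smooth function $m_j$, with values in $[0,1]$, are chosen below.

As long as $|v_y|\le\Lambda$, the Hamiltonian vanishes in the outer intervals. There $v$ is a conditional expectation of a heat flow. In the middle interval,
\[
v(t)=P_{3j+3-t}\bar v_{j+1}+u^\varsigma(3j+2-t),\qquad\varsigma=\sS_j(2\sC_j-1)\in\{0,\pm1\},
\]
where $u^0=0$ and $u^\pm$ are the classical solutions on $[0,1]$ of
\[
\partial_su^\pm=\tfrac12u^\pm_{yy}+g^\pm,\qquad g^\pm=\beta(|u^\pm_y|-\Lambda m_j)^+,\qquad u^\pm(0)=\pm P_1w_{j+1}.
\]
Averaging over $\sC_j$ gives the claimed form at time $3j$, with
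\[
w_j=\tfrac14P_1\big(u^+(1)+u^-(1)\big),\qquad\bar v_j=P_3\bar v_{j+1}+w_j .
\]

By the maximum principle, $\|w_j\|_\infty\le\frac12\|w_{j+1}\|_\infty$, and hence $\|\bar v_j\|_\infty\le1$. Both functions are images under $P_1$ of uniformly bounded functions, so each of their derivatives has an absolute bound. Since $0\le g^\pm\le|u_y^\pm|$, Duhamel's formula and the singular Gronwall inequality bound $|u_y^\pm|$ independently of $\Lambda$ and $m_j$. We may thus fix an absolute constant $\Lambda$ that exceeds $|u_y^\pm|$ and $|v_y|$. Then $v$ is a classical solution of \eqref{SHJB} on each interval, and It\^o's formula identifies it with the value function.

It remains to choose $m_j$. Write $w=w_{j+1}$. For $s\in[0,1]$ we have $\|\partial_yP_{1+s}w\|_{L^1}\ge|\widehat w|/e$. So there is an arc $I=[y_*-\frac\pi6,y_*+\frac\pi6]$ with
\[
\int_0^1\!\!\int_I|\partial_yP_{1+s}w|\,dy\,ds\ge\frac{|\widehat w|}{6e}.
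\]
Let $m_j$ be a translate of a fixed smooth function, equal to $0$ on $I$ and to $1$ off $I'=[y_*-\frac\pi3,y_*+\frac\pi3]$. Then $g^\pm$ vanishes off $I'$ and equals $\beta|u_y^\pm|$ on $I$.

Put $M^\pm=\iint g^\pm$. The operator $\partial_yP_s$ has norm at most $s^{-1/2}$ on $L^1$, so Duhamel's formula gives $\iint|u_y^\pm\mp\partial_yP_{1+s}w|\le2M^\pm$. Therefore
\[
M^\pm\ge\beta\Big(\frac{|\widehat w|}{6e}-2M^\pm\Big),\qquad\text{and so}\qquad M^\pm\ge\frac{\beta|\widehat w|}{18e}.
\]
The sum $u^++u^-$ has zero initial value and source $g^++g^-$. As $\cos(y-y_*)\ge\frac12$ on $I'$,
\[
|\widehat w_j|\ge\int_0^{2\pi}w_j(y)\cos(y-y_*)\,dy\ge\frac{M^++M^-}{8e}\ge\frac{\beta}{600}|\widehat w_{j+1}| .
\]
Since $|\widehat w_N|=\pi$, we obtain $2\|w_0\|_\infty\ge(\beta/600)^N$. Translate the construction so that $|w_0|$ is largest at $0$. The two values then differ by at least $(\beta/600)^N$.

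In the original variables, $f$ gains a factor $3N$, and each $x$-derivative costs a factor $\sqrt{3N/\gamma}\le N$. Multiplying $f$ and $G$ by $c_kN^{-k-1}$ makes the rewards $k$-regular and multiplies both values by the same number. The gap is still at least $2(c/(\gamma n))^{n/2}$ for some $c=c(k)>0$. Lemma \ref{lem:depth} proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:semi}(iii)}
We work on the product of the path spaces of $W$ and $\tW$. For a square-integrable functional $\xi$ of $\tW$, write its It\^o representation as $\xi=\widetilde\bE\xi+\int_0^1\cD_t\xi\,d\tW_t$, with a jointly measurable choice of $\cD$. For a functional of both paths, $\cD_t$ acts with $\omega$ frozen. The $\tW$-integrand in the joint representation is then the average of $\cD_t\xi$ over the future of $W$ after $t$. This is clear for products, and it follows in general by density.

Put $\Theta=G(X_1)+\int_0^1F_s(0)\,ds$, so that $|\Theta|\le2$. A query at $\omega$ determines $\Theta(\omega)$ and $F_s(\omega,z)$ as functionals of $\tW$. Fix an integer $M>9$ and let $\lambda=ML^2$.

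Given $(t,\omega)$, let $\omega'$ be a resampling of $\omega$ after $t$, and let $s-t$ be an independent exponential variable with rate $\lambda$. For a process $g$, which may involve further independent randomness, define the random samples
\[
\cK^0_t=\cD_t\Theta(\omega'),\qquad\cK_t[g]=\mathbf 1_{\{s<1\}}\lambda^{-1}e^{\lambda(s-t)}\,\cD_tg_s(\omega').
\]
By \eqref{BSDE}, $\tZ_t$ is the mean of $\cK^0_t+\cK_t[F(\tZ)-F(0)]$ over the sampling. Let $\|\cdot\|_\lambda$ include the expectation over all sampling. The path $\omega'$ has the Wiener law for each $t$, so the It\^o isometry gives
\begin{equation}\label{sample}
\|\cK^0\|_\lambda\le2e^{\lambda/2},\qquad\|\cK[g]\|_\lambda^2=\frac1\lambda\int_0^1e^{\lambda s}\int_0^s\bE|\cD_tg_s|^2\,dt\,ds\le\frac{\|g\|_\lambda^2}{\lambda}.
\end{equation}
Write $\langle\,\cdot\,\rangle_R$ for the average of $R$ independent samples. Set $U^0=0$ and
\begin{equation}\label{MLP}
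U^n_t=\langle\cK^0_t\rangle_{M^n}+\sum_{l=1}^{n-1}\big\langle\cK_t[F(U^l)-F(U^{l-1})]\big\rangle_{M^{n-l}} .
\end{equation}
Each sample evaluates its own independent copies of $U^l$ and $U^{l-1}$ at its own point $(s,\omega')$.

Let $d_n=\|U^n-\tZ\|_\lambda$. The means in \eqref{MLP} telescope. By \eqref{sample} and Jensen's inequality, the bias is at most $M^{-1/2}d_{n-1}$. Averaging $R$ independent samples in a Hilbert space divides the variance by $R$. Hence
\begin{equation}\label{recursion}
d_n\le M^{-1/2}d_{n-1}+2e^{\lambda/2}M^{-n/2}+\sum_{l=1}^{n-1}M^{(l-n-1)/2}(d_l+d_{l-1}).
\end{equation}
Put $x_n=M^{n/2}e^{-\lambda/2}d_n$, so that $x_0\le2$ by \eqref{apriori}. After multiplication by $M^{n/2}e^{-\lambda/2}$, the right side of \eqref{recursion} is at most $2+2\sum_{l<n}x_l$. By induction, this is at most $2\cdot3^n$.

Define $\widehat V$ by \eqref{MLP} at $t=0$, with $\widetilde\bE$ in place of the outermost $\cD_t$. We have $V=\bE\Theta+\bE\int_0^1(F_s(\tZ_s)-F_s(0))\,ds$, and the bounds \eqref{sample} also hold for these scalar samples. So the error of $\widehat V$ is bounded by the right side of \eqref{recursion}, and hence by $2e^{\lambda/2}(9/M)^{n/2}$.

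The number of scenarios satisfies $N_0=0$ and
\[
N_n\le M^n+\sum_{l=1}^{n-1}M^{n-l}(1+N_l+N_{l-1}).
\]
Thus $M^{-n}N_n\le2+2\sum_{l<n}M^{-l}N_l$, which gives $N_n\le(3M)^n$. Choose $M=M(\rho)$ with $3M\le(M/9)^{1+\rho/2}$, and take the least $n$ for which the error bound is at most $\eps$. Then
\[
N_n\le3M\big(2e^{M/(2\gamma)}/\eps\big)^{2+\rho}\le e^{C/\gamma}\eps^{-2-\rho}.
\]
This proves (iii). \qed

\section{Conclusion}\label{sec:concl}
For super-parabolic SHJB equations, the worst-case cost of measurable randomness depends on which coefficient of \eqref{state} is controlled. With control of $b$, nearly the Monte Carlo number of scenarios suffices, and the error of policy iteration is optimal for its depth up to a factor $e^{O(n)}$. With control of $\ts$, already in dimension two and for one fixed ellipticity ratio, no scheme beats an algebraic rate in the depth, and no algorithm uses polynomially many scenarios. With control of $\sigma$, there is no uniform bound on the number of scenarios.

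An exponentially convergent extension of \cite{MQ} to fully nonlinear equations, with uniform constants, must therefore use more than super-parabolicity and $C^k$ bounds in space. Candidates are a small ellipticity ratio, a uniformly Lipschitz maximizer, or quantitative regularity in $\omega$. Our examples have none of these properties. We have not tried to optimize $\eta$ or $\mu$, and we prove no upper bound matching Theorem \ref{thm:main}. The ellipticity ratio at which exponential convergence is lost, and the exact algebraic exponent beyond it, remain open.

\end{document}
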